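# On the cost of sparsity in maxout networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maxout network is sparse if every hidden neuron beyond the first layer reads at most $d$ neurons. Grillo and Hofmann showed that such networks on $\mathbb R^n$ become universal at a depth logarithmic in $n$, and that no width helps if the depth is too small. We determine the width that is needed once they are universal. To simulate all fully connected networks with $L$ hidden layers of width $m$, a sparse network with $\ell$ hidden layers needs
$$\max\{1,\;m\mu,\;m\mu^{n-1}\},\qquad \mu=m^{L-1}/d^{\ell},$$
neurons in its last hidden layer, and that many suffice. Both bounds hold at every depth $\ell\ge\log_2(n+1)$, up to a factor $(nL\log m)^{O(L)}$ in $\mu$. The lower bound allows arbitrary real weights and persists under approximation. In particular, in high dimension, the depth obtained by replacing dense sums with summation trees can be reduced substantially only at exponential cost.

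## 1 Introduction

Two architectures may represent the same functions and still differ enormously in the number of neurons they need. Fully connected ReLU networks are an example. Two hidden layers represent every continuous piecewise linear function (Brunck et al., 2026; Zimmermann, 2026), yet every further layer can save exponentially many neurons (Safran, 2026b). Knowing that an architecture is universal therefore leaves open what it can do at a reasonable size.

This article addresses that question for the sparse maxout networks of Grillo and Hofmann (2025). Their first hidden layer and their linear output are fully connected, and all other neurons have indegree at most $d$. Grillo and Hofmann bound the dimension of the virtual polytope associated with a neuron. They deduce that, for fixed depth and large input dimension $n$, some small fully connected network with two hidden layers cannot be simulated at any width.

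An obstruction of this kind has a limited range. As they also show, $\lceil\log_2(n+1)\rceil$ sparse layers represent every positively homogeneous continuous piecewise linear function.

Beyond that depth, there are two evident ways to sparsify a fully connected network with $L$ hidden layers of width $m$. One can invoke universality, which keeps the depth small but ignores the size. Or one can replace every sum between hidden layers by a $d$-ary tree, which keeps the size polynomial but takes about $(L-1)\log_d m$ layers. We ask whether the second depth can be improved, and what is possible between the two.

**Our Contributions.** We determine the whole trade-off between the depth of a sparse network and the width of its last hidden layer. Fix the indegree $d\ge2$ and the rank $r\geq 2$ of the maxout units, and put $\mu=m^{L-1}/d^\ell$. Suppressing factors $(nL\log m)^{O(L)}$ in $\mu$, we prove the following.

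- At every depth $\ell\ge\lceil\log_2(n+1)\rceil$, each fully connected network with $L$ hidden layers of width $m$ has an exact sparse representation with $\max\{1,m\mu,m\mu^{n-1}\}$ neurons in the last hidden layer (Theorem 5).
- This is optimal (Theorems 11 and 12). The hard functions are computed by ReLU networks and take values $\pm1$ on a finite data set. A sparse network with an $\varepsilon$-fraction of the required width has mean absolute error at least $1-\varepsilon$, for a suitable weighting of the data.
- There are networks of width $m=\operatorname{poly}(n)$ for which depth $(L-1-\varepsilon)\log_d m$ requires width $2^{\Omega(n\log n)}$, whereas depth $(L-1)\log_d m+O(L)$ requires only polynomial size (Corollary 14).

Roughly speaking, each layer saved over the summation trees multiplies the width by $d^{\,n-1}$.

**Further Related Work.** The usual way to trade depth against width is to compose folding maps and count linear pieces (Montúfar et al., 2014; Telgarsky, 2016; Arora et al., 2018). A sparse neuron of depth $\ell$ has at most $(rd)^\ell$ pieces along a line, which gives a lower bound of about $m^L/(rd)^\ell$. For $d=r=2$, this becomes trivial at half the depth at which ours does. Our lower bound has to remove the factor $r^\ell$ and gain the exponent $n-1$ at the same time.

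Recent lower bounds treat fully connected networks of restricted depth (Safran, 2026a,b; Krishnan and Mossel, 2026) or networks with sign constraints (Hertrich and Stargalla, 2026). In our setting, the simulating network has unrestricted weights and may be much deeper than the target. We know of no earlier matching bounds for this problem.

Several of our tools are borrowed. The upper bound uses the random sampling method of Clarkson (1987) and Haussler and Welzl (1987). Cantor sets were used for depth separations by Malach and Shalev-Shwartz (2019). We count activation patterns as in Goldberg and Jerrum (1995) and Bartlett et al. (1998). Shrinking a formula by restrictions goes back to Subbotovskaya (1961), and the idea that formula size should multiply under composition is that of Karchmer et al. (1995).

## 2 Sparse networks and their width

Throughout, $d,r,n,L,m\ge2$ are integers. A *neuron* computes $y\mapsto\max_{i\in[r]}a_i^\top y$ from the outputs $y$ of the preceding layer. A network consists of hidden layers of neurons followed by a linear map to $\mathbb R$. As in Grillo and Hofmann (2025), there are no biases. We write $\mathcal F_n(L,m)$ for the functions on $\mathbb R^n$ computed by fully connected networks with $L$ hidden layers of at most $m$ neurons each.

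Let $\check{\mathcal N}_n(\ell)$ be the set of functions computed by a single neuron in layer $\ell$ of a sparse network. That is, $\check{\mathcal N}_n(0)$ consists of the linear functions, $\check{\mathcal N}_n(1)$ of the maxima of $r$ linear functions, and for $\ell\ge2$,
$$\check{\mathcal N}_n(\ell)=\Big\{\max_{i\in[r]}\sum_{j=1}^d\alpha_{ij}g_j\;:\;\alpha_{ij}\in\mathbb R,\ g_j\in\check{\mathcal N}_n(\ell-1)\Big\}.$$

**Definition 1.** Let $w_\ell(f)$ be the least $s\ge1$ such that $f$ is a linear combination of $s$ functions from $\check{\mathcal N}_n(\ell)$, or $\infty$ if there is none. The *cost of sparsity* is
$$W_n(\ell,L,m)=\sup\{w_\ell(f):f\in\mathcal F_n(L,m)\}.$$

So $w_\ell(f)$ is the least width of the last hidden layer in a sparse network of depth $\ell$ for $f$. The least total number of neurons lies between $w_\ell(f)$ and $d^\ell w_\ell(f)$.

**Lemma 2.** We have $\check{\mathcal N}_n(\ell)\subseteq\check{\mathcal N}_n(\ell+1)$. For $a\ge1$, the set $\check{\mathcal N}_n(\ell+a)$ contains all linear combinations of at most $d^a$ functions from $\check{\mathcal N}_n(\ell)$, and all maxima of at most $2^a$ such functions.

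*Proof.* A neuron whose $r$ arguments coincide computes a linear combination of $d$ inputs. A neuron can also compute the maximum of two inputs. Iterate these operations. ∎

We use the abbreviations
$$\mu=\frac{m^{L-1}}{d^\ell},\qquad \ell_0=\lceil\log_2(n+1)\rceil,\qquad b=\lceil\log_d m\rceil,\qquad\gamma=\lceil\log_2 r\rceil .$$
By Lemma 2, a fully connected layer of width $m$ can be replaced by $b+\gamma$ sparse layers. Hence every neuron in layer $L$ of a fully connected network lies in $\check{\mathcal N}_n(\ell^*)$, where
$$\ell^*=1+(L-1)(b+\gamma),\qquad\text{and}\qquad d^{\ell^*-\ell}\le d^{(1+\gamma)L}\mu. \tag{1}$$
This is the simulation by summation trees. For fixed $d$ and $r$, it uses $O(Lm^2)$ neurons.

## 3 Conic dissections and sparse representations

In this section we go below depth $\ell^*$. We cut the input space into cones on which many neurons are linear, and then add up the simplified networks.

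A *simplicial cone* is a cone generated by a basis of $\mathbb R^n$. A *dissection* of a set is a finite family of simplicial cones with disjoint interiors whose union is that set. The cones need not meet face to face. The first lemma is a standard cutting lemma, which we prove to make the dependence on $n$ explicit.

**Lemma 3.** Let $\tau$ be a simplicial cone, let $\mathcal H$ be a list of at most $H$ linear hyperplanes, where $H\geq 1$, and let $\rho\ge1$. Then $\tau$ has a dissection into at most $(8\rho n^2\ln(H+n))^{n-1}$ cones, such that the interior of each is met by at most $H/\rho$ members of $\mathcal H$.

*Proof.* Pad $\mathcal H$ to length $H$ with copies of a facet hyperplane of $\tau$. Consider the lines obtained by intersecting members of $\mathcal H$ and facet hyperplanes of $\tau$. They contain at most $2(H+n)^{n-1}\le(H+n)^n$ rays from the origin, and these rays generate at most $(H+n)^{n^2}$ simplicial cones. Call such a cone *heavy* if more than $H/\rho$ members of $\mathcal H$ meet its interior.

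Draw $R=\lceil\rho n^2\ln(H+n)\rceil$ members of $\mathcal H$ uniformly and independently. They all miss the interior of a given heavy cone with probability less than $e^{-R/\rho}\le(H+n)^{-n^2}$. So some sample meets the interior of every heavy cone.

This sample cuts $\tau$ into pointed cones. Dissect each of them by joining one extreme ray to recursively constructed dissections of the facets not containing it. No new rays appear, so none of the resulting cones is heavy.

Distinct cones of the dissection correspond to distinct flags $F_1\subset\dots\subset F_n$, with $\dim F_i=i$, of faces in an arrangement of at most $R+n$ hyperplanes. There are at most $(R+n)^{n-1}$ choices for the chain of linear spans. Given $F_{i-1}$ and the span of $F_i$, where $F_0=\{0\}$, there are at most two choices for $F_i$. The number of cones is thus at most $2^n(R+n)^{n-1}\le(4(R+n))^{n-1}$. Finally, $R+n\le2\rho n^2\ln(H+n)$. ∎

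The next lemma glues local representations together. For $\ell=0$, it is a quantitative form of the theorem of Wang and Sun (2005).

**Lemma 4.** Suppose that $\mathbb R^n$ is dissected into $S$ cones, and that on each cone $\tau$ the continuous function $f$ agrees with some $f_\tau\in\check{\mathcal N}_n(\ell)$. Then $w_{\ell+\ell_0+\gamma}(f)\le2^nS$. If $\ell=0$, then $w_{\ell_0}(f)\le2^nS$.

*Proof.* Choose a vector $v$ outside all facet hyperplanes of all cones. For each $\tau$, there are linear functions $t_{\tau,1},\dots,t_{\tau,n}$ and a set $E_\tau\subseteq[n]$ such that
$$x+tv\in\tau\iff t\ge t_{\tau,i}(x)\text{ for all }i\in E_\tau\ \text{ and }\ t\le t_{\tau,i}(x)\text{ for all }i\notin E_\tau .$$
For $I\subseteq[n]$, let $t_{\tau,I}$ be the maximum of $0$ and the functions $t_{\tau,i}$ with $i\in I$. Fix $x$. By inclusion–exclusion, for all but finitely many $t\ge0$,
$$\mathbf 1[x+tv\in\tau]=\sum_{I\supseteq E_\tau}(-1)^{|I\setminus E_\tau|}\,\mathbf 1[t\ge t_{\tau,I}(x)].$$
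Also, for all but finitely many $t$, the point $x+tv$ lies in the interior of one cone and in no other cone. Multiply the identity by $\frac{\partial}{\partial t}f_\tau(x+tv)$, integrate over $[0,T]$ for large $T$, and sum over $\tau$. This gives
$$f(x+Tv)-f(x)=\sum_\tau\sum_{I\supseteq E_\tau}(-1)^{|I\setminus E_\tau|}\Big(f_\tau(x+Tv)-f_\tau\big(x+t_{\tau,I}(x)v\big)\Big).$$
For fixed $\tau$, the signs add up to zero unless $E_\tau=[n]$. The latter holds only for the cone containing $v$, and this cone also contains $x+Tv$. The terms involving $T$ therefore cancel, and
$$f(x)=\sum_\tau\sum_{I\supseteq E_\tau}(-1)^{|I\setminus E_\tau|}f_\tau\big(x+t_{\tau,I}(x)v\big). \tag{2}$$

This sum has at most $2^nS$ terms. For any vector $a$, the function $a^\top(x+t_{\tau,I}(x)v)$ is, up to sign, a maximum of at most $n+1$ linear functions. So, up to sign, it lies in $\check{\mathcal N}_n(\ell_0)$. This settles the case $\ell=0$.

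For $\ell\ge1$, it follows that substituting $x+t_{\tau,I}(x)v$ turns each first-layer neuron of $f_\tau$ into a function in $\check{\mathcal N}_n(\ell_0+1+\gamma)$. The other $\ell-1$ layers are unchanged. ∎

**Theorem 5.** There is a constant $c=c(d,r)$ such that, with $\Lambda=(nL\log_2m)^{cL}$, all $f\in\mathcal F_n(L,m)$ and all $\ell\ge\ell_0$ satisfy
$$w_\ell(f)\le\max\{1,\;m\Lambda\mu,\;m(\Lambda\mu)^{n-1}\}.$$

*Proof.* If $\ell\ge\ell^*$, use the remaining layers to add up the neurons of layer $L$ in groups of size $d^{\ell-\ell^*}$. Then
$$w_\ell(f)\le\lceil md^{\ell^*-\ell}\rceil\le\max\{1,2md^{\ell^*-\ell}\},$$
and the claim follows from (1).

Now let $\ell<\ell^*$, and let $g$ be one neuron of layer $L$. Put
$$u=\ell^*-\ell+\ell_0+\gamma\qquad\text{and}\qquad\Gamma=16r^2n^2\ln(r^2m+n).$$

We first describe a refinement step. Suppose that all neurons in the layers before layer $i$ are linear on a simplicial cone $\tau$, and let $0\le a\le b$. On $\tau$, each neuron of layer $i$ is a maximum of $r$ linear functions, so it bends along fewer than $r^2$ hyperplanes. Apply Lemma 3 with $H=r^2m$ and $\rho=2r^2d^a$. It dissects $\tau$ into at most $(\Gamma d^a)^{n-1}$ cones. On each of them, at most $m/(2d^a)<d^{b-a}$ neurons of layer $i$ are nonlinear. For $a=b$, the whole layer becomes linear.

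We start from the $2^n$ orthants and distinguish two cases.

*Case 1: $u<(L-1)b$.* Write $u=ib+a$ with $0\le i\le L-2$ and $0\le a<b$. Apply the refinement step with parameter $b$ to layers $1,\dots,i$, and then with parameter $a$ to layer $i+1$.

On each resulting cone, every argument of a neuron in layer $i+2$ is a linear combination of one linear function and fewer than $d^{b-a}$ functions from $\check{\mathcal N}_n(1)$. By Lemma 2, $g$ agrees on this cone with a sparse neuron of depth
$$1+(b-a+\gamma)+(L-2-i)(b+\gamma)\le\ell^*-u=\ell-\ell_0-\gamma .$$

*Case 2: $u\ge(L-1)b$.* Apply the refinement step with parameter $b$ to layers $1,\dots,L-1$. Then make $g$ linear by Lemma 3 with $H=r^2$ and $\rho=2r^2$. This last step multiplies the number of cones by at most $\Gamma^{n-1}$.

In both cases there are at most $2^n(\Gamma^Ld^u)^{n-1}$ cones, and Lemma 4 yields
$$w_\ell(g)\le4^n(\Gamma^Ld^u)^{n-1}\le(16\,\Gamma^Ld^u)^{n-1}.$$
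By (1) and $d^{\ell_0}\le(2n+2)^{\log_2d}$, we have $16\,\Gamma^Ld^u\le\Lambda\mu$ for a suitable $c$. Summing over the at most $m$ neurons $g$ completes the proof. ∎

For $\ell<\ell^*$, the total number of neurons in this construction exceeds the bound $m(\Lambda\mu)^{n-1}$ by a factor of only $O(Lm+n)$. Indeed, in Case 1 the dissection does not depend on $g$, so all $m$ terms belonging to a pair $(\tau,I)$ in (2) share one network of size $O(Lm^2+nm)$. In Case 2 each term takes $O(n+\ell)$ neurons.

## 4 The shrinkage of sparse neurons on Cantor grids

We turn to the lower bound. We construct many small cubes on which a fully connected network has a nonzero mixed difference, and we show that a single sparse neuron has this property on only few of them. It is convenient to unfold neurons into trees.

**Definition 6.** A *formula* on $\mathbb R^p$ is a rooted tree in which each node $v$ computes
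$$F_v(x)=\max_{i\in[r]}\Big(a_{v,i}(x)+\sum_{u\text{ child of }v}\alpha_{v,i,u}F_u(x)\Big),$$
with affine functions $a_{v,i}$ and real numbers $\alpha_{v,i,u}$. The formula computes the function at its root. Its *size* is the number of nodes, and its *height* is the largest number of nodes on a path from the root to a leaf.

The restriction of a function in $\check{\mathcal N}_n(\ell)$, $\ell\geq1$, to an affine subspace has a formula of height at most $\ell$ and size at most $1+d+\dots+d^{\ell-1}\le d^\ell$.

Fix integers $p,h\ge1$ and $k\ge2$, and put
$$Z=(5k^L)^p,\qquad q=(10k^2Zr^h)^2,\qquad Q=2q,\qquad D=\{0,2,\dots,Q-2\}.$$
A *Cantor grid* is a choice of $k$-element digit sets $A_{j,i}\subseteq D$ for $j\in[p]$ and $i\in[L]$. Its *intervals of level $i$* in coordinate $j$ are
$$a_1Q^{-1}+\dots+a_iQ^{-i}+[0,Q^{-i}],\qquad a_1\in A_{j,1},\dots,a_i\in A_{j,i}.$$
The interval of level $0$ is $[0,1]$. Intervals of the same level are disjoint, and each interval of level $i<L$ contains $k$ intervals of level $i+1$. Let $G_j$ be the set of the $3k^L$ endpoints and midpoints of the intervals of level $L$ in coordinate $j$. We use the following terms.

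- A *box* is a product $B=I_1\times\dots\times I_p$, where each $I_j$ is an interval of the grid or a single point of $G_j$. Coordinate $j$ is *free* if $I_j$ is an interval.
- For a free coordinate $j$, a *$j$-segment* of $B$ is obtained by letting $x_j$ range over $I_j$ and fixing each other coordinate $x_{j'}$ to a point of $G_{j'}\cap I_{j'}$.
- If $I_j$ has level $i<L$, the *$j$-refinements* of $B$ are the $k$ boxes obtained by replacing $I_j$ with one of its subintervals of level $i+1$.

There are at most $Z$ boxes, and each has at most $Z$ segments in each direction. The next lemma says that, on a suitable grid, the number of refinements on which a formula bends is bounded in terms of its size and height, however many linear pieces it has.

We use the following form of the bound of Warren (1968), given by Goldberg and Jerrum (1995). *If $R\ge M$, then $R$ real polynomials of degree at most $h$ in $M$ variables attain at most $(8ehR/M)^M$ sign vectors in $\{-,0,+\}^R$.*

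**Lemma 7.** There is a Cantor grid with the following property. Let $B$ be a box, let $j$ be a free coordinate of level less than $L$, and let $F$ be a formula of size $S$ and height at most $h$. Then for all but at most $18rphS$ of the $j$-refinements $B'$ of $B$, every node of $F$ is affine on every $j$-segment of $B'$.

*Proof.* Choose the digit sets uniformly and independently. Label the boxes by the positions of their digits within the digit sets, so that the labels do not depend on the random choice. The claim is trivial for $S>k$. Fix a label of a box $B$, a coordinate $j$ of level $i<L$, and a size $S\le k$. There are at most $Zpk<q$ such triples, so it suffices to show that each fails with probability at most $1/q$.

Condition on all digit sets except $A=A_{j,i+1}$. This determines the $j$-segments of $B$. Divide each of them into $Q$ equal parts, numbered $0,\dots,Q-1$. The $j$-segments of the refinement with digit $a\in A$ are the parts with number $a$.

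The *pattern* of $F$ at a point records, for every node, the least index attaining the maximum. Let $E(F)$ be the set of those $a\in D$ for which the patterns at the two endpoints of some part with number $a$ differ.

*The sets $E(F)$ are small.* Along a line, each pattern occurs on an interval, all nodes are affine on that interval, and there are at most $r^hS$ patterns. This follows by induction on the height. If the subtrees below the root have $P_1,P_2,\dots$ patterns, they jointly divide the line into at most $1+\sum_uP_u$ intervals. On each of these the arguments of the root are affine, so the root divides it into at most $r$ intervals.

Consequently, $|E(F)|\le Zr^hS$, and hence $k|E(F)|\le\sqrt q$. Moreover, every exceptional refinement has its digit in $A\cap E(F)$.

*There are few sets $E(F)$.* There are at most $4^S$ rooted trees of size $S$. A formula on a given tree has at most $r(p+2)S\le M$ parameters, where $M=3rpS$. The set $E(F)$ is determined by the patterns at no more than $ZQ$ fixed points.

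Reveal these patterns in $h$ rounds, treating in round $t$ the nodes whose subtree has height $t$. Given the earlier rounds, the arguments of these nodes at the fixed points are polynomials of degree at most $h$ in the parameters. The outcome of the round is determined by the signs of at most $R=r^2SZQ$ differences of such polynomials. Since $1\le R/M\le rZq$, each round has at most $(22hrZq)^M$ outcomes. The number of sets $E(F)$ is therefore at most
$$4^S(22hrZq)^{Mh}\le(88hrZq)^{Mh}\le q^{2Mh}.$$

*The union bound.* For each such set $E$, we have
$$\Pr\big[|A\cap E|\ge6Mh\big]\le\big(k|E|/q\big)^{6Mh}\le q^{-3Mh}.$$
As $6Mh=18rphS$, the triple fails with probability at most $q^{-Mh}\le1/q$. ∎

From now on, fix a grid as in Lemma 7 and a formula $F$ of height at most $h$. For a free coordinate $j$ of a box $B$, call a node $v$ *$j$-active in $B$* if $v$ or one of its descendants is not affine on some $j$-segment of $B$. Call $v$ *active* if it is $j$-active for some $j$.

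Let $S_j(B)$ be the number of $j$-active nodes. If $B'\subseteq B$ and $j$ is free in $B'$, then every $j$-segment of $B'$ lies in one of $B$. Hence $S_j(B')\le S_j(B)$.

**Lemma 8.** Let $B$ be a box with a free coordinate, and let $\Sigma$ be the union of all its segments. If $v$ is not active in $B$, then $F_v$ agrees on $\Sigma$ with an affine function.

*Proof.* The children of $v$ are not active either. By induction, $F_v$ agrees on $\Sigma$ with a maximum $\varphi$ of affine functions. So $\varphi$ is convex, and it is affine on every segment of $B$.

Let $Y=\prod_j(G_j\cap I_j)$. Choose $y\in Y$ such that $y_j$ is interior to $I_j$ for every free $j$. After subtracting an affine function that supports $\varphi$ at $y$, we may assume $\varphi\ge0$ and $\varphi(y)=0$.

A nonnegative affine function on a segment that vanishes at an interior point vanishes on the whole segment. Changing the coordinates of $y$ one after the other, we see that $\varphi$ vanishes on $Y$. Every segment contains at least two points of $Y$, so $\varphi$ vanishes on $\Sigma$. ∎

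Put $K=18rp^2h^2$.

**Lemma 9.** Let $j$ maximize $S_j(B)$ among the free coordinates of $B$, and suppose that its level is less than $L$. Then
$$\sum_{B'}S_j(B')\le K\,S_j(B),$$
where $B'$ ranges over the $j$-refinements of $B$.

*Proof.* A node that is not active in $B$ is not active in any $B'$. Let $v$ be active in $B$, and let $S(v)$ be the number of active nodes in its subtree.

By Lemma 8, we can delete the inactive nodes of this subtree and absorb their contributions into the affine terms of the remaining nodes. We obtain a formula of size $S(v)$ whose nodes compute the same functions on $\Sigma$ as before. The deleted nodes are affine on all segments. By Lemma 7, $v$ is therefore $j$-active in at most $18rph\,S(v)$ of the boxes $B'$.

There are at most $pS_j(B)$ active nodes, and each belongs to at most $h$ subtrees. Hence $\sum_vS(v)\le hp\,S_j(B)$, which proves the claim. ∎

So, on average, a refinement shrinks the largest of the numbers $S_j$ by a factor $k/K$, and it increases none of the others. We now apply this to their product.

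A *cube* is a box $C$ all of whose free coordinates have level $L$. Let $J$ be its set of free coordinates. For $t\in\{0,1,2\}^J$, let $x_{C,t}\in C$ be the point whose $j$-th coordinate is the left endpoint, midpoint or right endpoint of $I_j$, according to $t_j$. With $|t|=\sum_jt_j$, define
$$\Delta_Cg=\sum_t(-1)^{|t|}\,\omega_t\,g(x_{C,t}),\qquad\omega_t=\prod_{j\in J}\frac14\binom2{t_j}.$$
The weights $\omega_t$ sum to one. The functional $\Delta_C$ is a product of second differences, one for each free coordinate.

**Theorem 10.** If $F$ has size $S$ and height at most $h$, then $\Delta_CF\ne0$ for at most $(3K^LS)^p$ cubes $C$ of dimension $p$.

*Proof.* For a box $B$ with set of free coordinates $J$, let $N(B)$ count the cubes $C\subseteq B$ with the same free coordinates and $\Delta_CF\ne0$. Let $\delta(B)=\sum_{j\in J}(L-\text{level of }I_j)$. We prove
$$N(B)\le3^{|J|}K^{\delta(B)}\prod_{j\in J}S_j(B) \tag{3}$$
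by induction on $|J|+\delta(B)$. The theorem follows by taking $B=[0,1]^p$. If $J=\emptyset$, then $N(B)\le1$, as required.

Suppose that some $j\in J$ has level $L$. If $S_j(B)=0$, then $F$ is affine on all $j$-segments, so $N(B)=0$. Otherwise, let $B_0,B_1,B_2$ arise from $B$ by fixing $x_j$ to the three points of $G_j\cap I_j$. A cube with nonzero difference has nonzero difference on one of its three corresponding slices. Thus $N(B)\le N(B_0)+N(B_1)+N(B_2)$. Now (3) follows from the induction hypothesis, monotonicity, and $S_j(B)\ge1$.

If no free coordinate has level $L$, choose $j\in J$ with $S_j(B)$ largest. Summing over the $j$-refinements, the induction hypothesis and monotonicity give
$$N(B)=\sum_{B'}N(B')\le3^{|J|}K^{\delta(B)-1}\prod_{i\in J\setminus\{j\}}S_i(B)\cdot\sum_{B'}S_j(B').$$
Lemma 9 yields (3). ∎

## 5 Consequences for the width of sparse networks

It remains to find a fully connected network with a nonzero difference on many cubes.

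**Theorem 11.** Let $1\le p\le n-1$, let $m\ge8p$, and put $h=\lceil L\log_2m\rceil$. There are a function $f\in\mathcal F_n(L,m)$ and a finitely supported random point $X\in\mathbb R^n$ with $|f(X)|=1$ such that the following holds for all $\ell,s\ge1$. If $g$ is a linear combination of $s$ functions from $\check{\mathcal N}_n(\ell)$, then
$$\mathbb E\,|f(X)-g(X)|\ge1-\frac{s}{s_\ell},\qquad\text{where}\quad s_\ell=m\left(\frac{m^{L-1}}{(250rp^3h^2)^L\,d^\ell}\right)^{p}.$$
In particular, $w_\ell(f)\ge s_\ell$.

*Proof.* Put $k=\lfloor m/(4p)\rfloor$, so that $k\ge2$ and $k\ge m/(8p)$. Take the grid of Lemma 7. We identify $\mathbb R^p$ with the affine subspace of points $(x_1,\dots,x_p,0,\dots,0,1)\in\mathbb R^n$. One neuron per layer passes on $x_n$, which makes biases available on this subspace.

*The function.* For $i<L$, let $T_{j,i}\colon\mathbb R\to\mathbb R$ satisfy
$$T_{j,i}\big((a+z)/Q\big)=z\qquad\text{for }a\in A_{j,i},\ z\in[0,1].$$
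Extend it continuously, by linear interpolation between these intervals and by constants on the two unbounded ones. It has $2k$ breakpoints. Put $y_j=T_{j,L-1}\circ\dots\circ T_{j,1}(x_j)$. Each map removes one digit. So an interval of level $L$ with last digit $a$ is mapped affinely and increasingly onto $[a,a+1]/Q$.

Enumerate $A_{j,L}=\{a_{j,1},\dots,a_{j,k}\}$. Call a $p$-dimensional cube *diagonal* if its last digits are $a_{1,i},\dots,a_{p,i}$ for a common $i\in[k]$. There are $k^{(L-1)p+1}$ diagonal cubes. At the point $x_{C,t}$ of such a cube,
$$2Q\sum_{j=1}^py_j=2\sum_{j=1}^pa_{j,i}+|t| .$$
The right-hand side takes at most $(2p+1)k$ integer values. Let $\psi$ be the piecewise linear interpolation of $z\mapsto(-1)^z$ at these values, extended by constants, and define
$$f=\psi\Big(2Q\sum_{j=1}^py_j\Big).$$

Each of the functions $T_{j,i}$ and $\psi$ is a constant plus a linear combination of ReLUs, one per breakpoint. So $f$ is computed with $L$ hidden layers of at most $(2p+1)k+1\le4pk\le m$ neurons. This network defines $f$ on all of $\mathbb R^n$. On every diagonal cube, $f(x_{C,t})=(-1)^{|t|}$, and hence $\Delta_Cf=1$.

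*The error.* Let $X=x_{C,t}$, where $C$ is a uniformly random diagonal cube and $t$ is drawn independently with probabilities $\omega_t$. If $\ell>h$, then $d^\ell\ge m^L$ and $s_\ell\le1$, so there is nothing to prove.

Let $\ell\le h$. By Theorem 10, we have $\Delta_Cg=0$ for all but at most $s(3K^Ld^\ell)^p$ diagonal cubes. Whenever $\Delta_Cg=0$,
$$\sum_t\omega_t\,|f(x_{C,t})-g(x_{C,t})|\ge|\Delta_C(f-g)|=1 .$$
It remains to observe that
$$\frac{k^{(L-1)p+1}}{(3K^Ld^\ell)^p}\ge m\left(\frac{m^{L-1}}{3(8pK)^Ld^\ell}\right)^p\ge s_\ell ,$$
because $8pK=144rp^3h^2$ and $3\cdot144^L\le250^L$ for $L\ge2$. ∎

The function $f$ depends on neither $d$ nor $\ell$. Its weights are rational numbers with $O(L(p+\log r)\log m)$ bits. Since formulas have affine terms at every node, the bound remains valid if the sparse network has biases and every neuron may also read the entire input.

Together, Theorems 5 and 11 determine the cost of sparsity.

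**Theorem 12.** Let $\Phi(z)=\max\{1,mz,mz^{n-1}\}$. There is a constant $c=c(d,r)$ such that for all $n,L,m\ge2$ and all $\ell\ge\lceil\log_2(n+1)\rceil$,
$$\Phi\Big(\frac{m^{L-1}}{\Lambda\,d^\ell}\Big)\le W_n(\ell,L,m)\le\Phi\Big(\frac{\Lambda\,m^{L-1}}{d^\ell}\Big),\qquad\Lambda=(nL\log_2m)^{cL}.$$

*Proof.* The upper bound is Theorem 5, and both bounds weaken as $c$ grows. If $m<8n$, then $m^L\le\Lambda$ for $c\ge2$, so the left-hand side equals $1$. Otherwise, choose $c$ so large that $(250rn^3h^2)^L\le\Lambda$, and apply Theorem 11 with $p=1$ and with $p=n-1$. ∎

The two bounds thus describe the same curve, shifted by $O(L\log(nL\log m))$ layers. In fixed dimension, this gives the exact exponent.

**Corollary 13.** Fix $n,L,d,r$ and $\alpha\ge0$. If $m\to\infty$ and $\ell_0\le\ell=(\alpha+o(1))\log_dm$, then $W_n(\ell,L,m)=m^{\eta+o(1)}$, where
$$\eta=\begin{cases}1+(n-1)(L-1-\alpha)&\text{if }\alpha\le L-1,\\ L-\alpha&\text{if }L-1\le\alpha\le L,\\ 0&\text{if }\alpha\ge L.\end{cases}$$

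*Proof.* In Theorem 12, we have $\Lambda=m^{o(1)}$ and $\mu=m^{L-1-\alpha+o(1)}$. ∎

In growing dimension, the first bend of this curve becomes a threshold between polynomial and exponential size.

**Corollary 14.** Fix $L,d,r$, a number $0<\varepsilon<1$, and an integer $a>6L/\varepsilon$. Let $n$ be large and $m=n^a$.

1. Every $f\in\mathcal F_n(L,m)$ is computed by a sparse network with $(L-1)\log_dm+O(L)$ hidden layers and $O(Lm^2)$ neurons.
2. There are $f\in\mathcal F_n(L,m)$ and a random point $X$ with $|f(X)|=1$ such that every sparse network $g$ with at most $(L-1-\varepsilon)\log_dm$ hidden layers and $\mathbb E|f(X)-g(X)|\le\frac12$ has width at least $m^{\varepsilon(n-1)/2}$.

*Proof.* The first part is the simulation by summation trees from Section 2. For the second, apply Theorem 11 with $p=n-1$. We have $\mu\ge m^\varepsilon$, and $(250rp^3h^2)^L\le m^{\varepsilon/2}$ for large $n$. The width is therefore at least $s_\ell/2\ge m^{\varepsilon(n-1)/2}$. ∎

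## Discussion

The dimension bound of Grillo and Hofmann shows that width cannot replace connectivity when $d^\ell$ is small compared with $n$. Our results show that, in the worst case, the replacement stays exponentially expensive in $n$ until $d^\ell$ approaches $m^{L-1}$, and that this range cannot be extended.

Three points remain open. First, the factor $\Lambda$ makes the lower bound vacuous when $m$ is a small power of $n$, and it would be interesting to remove it. Second, our bounds match for the last hidden layer. Below depth $\ell^*$, they determine the total number of neurons only up to a further factor $O(Lm+n)$. Third, the digits of the hard function are chosen at random. A deterministic construction of the grid in Lemma 7 would make the lower bound explicit.
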